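\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Ls}{\mathbf{L}^{\star}}
\newcommand{\B}{\mathbf{B}}

\begin{document}
\begin{frontmatter}

\title{Insensitizing controls for quasilinear volume-surface equations with large sources and subquadratic bulk nonlinearities}
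\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study insensitizing controls for a quasilinear reaction-diffusion equation with dynamic boundary conditions, in any dimension $d$. The nominal initial state is zero, the control and observation regions overlap, and the source lies in $L^p$, $p>d+2$, and decays like $e^{-K/t}$ as $t\to0$. If the bulk diffusivity and the derivative of the bulk reaction are $o(|r|)$ at infinity, we prove that the source need not be small: an insensitizing control exists as soon as some control prevents blow-up, which is always the case under a sign condition on the reactions. For small sources no growth condition is needed. The condition on the reaction is sharp: for a dissipative reaction of order $|r|^m$, and an observation region not contained in the closure of the control region, the result for large sources holds if and only if $m<2$. It can also fail if the two regions are disjoint.
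\end{abstract}

\begin{keyword}
Insensitizing controls \sep quasilinear parabolic equations \sep dynamic boundary conditions \sep large data \sep critical exponent.
\MSC[2020] 35K57 \sep 35K59 \sep 93B05 \sep 93C20.
\end{keyword}
\end{frontmatter}
\tableofcontents

\section{Introduction}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain with boundary $\Gamma$ and outer normal $\nu$. Fix $T>0$ and write $E_T:=E\times(0,T)$ for $E\subset\overline\Omega$. We are concerned with the volume-surface system
\begin{equation}\label{state}
\left\{
\begin{aligned}
&\psi_t-\nabla\cdot(\sigma(\psi)\nabla\psi)+a(\psi)=f+v\one_\omega &&\text{in }\Omega_T,\\
&\psi_{\Gamma,t}-\nabla_\Gamma\cdot(\delta(\psi_\Gamma)\nabla_\Gamma\psi_\Gamma)+\sigma(\psi_\Gamma)\partial_\nu\psi+b(\psi_\Gamma)=f_\Gamma &&\text{on }\Gamma_T,\\
&\psi_\Gamma=\psi_{|\Gamma} &&\text{on }\Gamma_T,\\
&(\psi(\cdot,0),\psi_\Gamma(\cdot,0))=(\tau\widehat\psi_0,\tau_\Gamma\widehat\psi_{0,\Gamma}) &&\text{in }\Omega\times\Gamma.
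\end{aligned}
\right.
\end{equation}
The source $F=(f,f_\Gamma)$ is given, and the control $v$ acts in an open set $\omega\Subset\Omega$. The initial value of the state $\Psi=(\psi,\psi_\Gamma)$ is an unknown perturbation of zero, with small amplitudes $\tau,\tau_\Gamma$. The state is observed on open sets $\OO\subset\Omega$ and $\Sigma\subset\Gamma$ through
\begin{equation}\label{functional}
\J(\Psi)=\frac\theta2\int_{\OO_T}|\psi|^2+\frac{\theta_\Gamma}2\int_{\Sigma_T}|\psi_\Gamma|^2,\qquad\theta>0,\quad\theta_\Gamma\ge0.
\end{equation}

Sources and controls are taken in $L^p$ with $p>d+2$. Since they may be large, solutions may blow up. We call $v\in L^p(\omega_T)$ \emph{admissible} if \eqref{state} with $\tau=\tau_\Gamma=0$ has a strong solution on all of $[0,T]$. In that case \eqref{state} has a unique bounded weak solution for every small bounded initial value (Lemma \ref{reformulation}).

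\begin{definition}\label{def}
A control $v$ \emph{insensitizes} $\J$ if it is admissible and, for all $(\widehat\psi_0,\widehat\psi_{0,\Gamma})\in L^\infty(\Omega)\times L^\infty(\Gamma)$,
\[
\frac{\partial\J}{\partial\tau}\Big|_{\tau=\tau_\Gamma=0}=\frac{\partial\J}{\partial\tau_\Gamma}\Big|_{\tau=\tau_\Gamma=0}=0.
\]
\end{definition}

Boutaayamou, Et-tahri and Maniar \cite{BEM} obtained insensitizing controls for \eqref{state} when $\omega\cap\OO\ne\varnothing$, $d\le3$, and
\begin{equation}\label{BEMcond}
\|F\|_{L^2(0,T;\HH^2)}+\|e^{C/t}F\|_{L^2(0,T;\LL^2)}+\|e^{C/t}F_t\|_{L^2(0,T;\LL^2)}\quad\text{is small}.
\end{equation}
They left the case $d\ge4$ open. We remove the restriction on $d$ and the conditions on the derivatives of $F$. Our main result also removes the smallness of $F$, provided that $\sigma(r)+|a'(r)|=o(|r|)$ and an admissible control exists. Counterexamples show that $o(|r|)$ cannot be replaced by $O(|r|)$ for $a'$, and that the overlap of $\omega$ and $\OO$ cannot be dropped.

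\medskip
\noindent\textbf{Overview of earlier work.}
The problem goes back to Lions \cite{Lions}. For the semilinear heat equation with Dirichlet conditions and a globally Lipschitz reaction, approximate insensitizing controls were found by Bodart and Fabre \cite{BF}, and exact ones by de Teresa \cite{dT}. The closest result for large sources is due to Bodart, Gonz\'alez-Burgos and P\'erez-Garc\'ia \cite{BGP}. They treat constant diffusion and reactions with $a'(r)=o(\log|r|)$, and give a negative result for certain reactions that cause blow-up. Logarithmic conditions also govern global null controllability, see \cite{FZ} and the recent preprint \cite{crit}. For a dissipative reaction of order $|r|^m$, $m>1$, global null controllability fails in small time \cite{AT}. Our results show that the critical power for insensitization is $2$ rather than $1$.

For quasilinear equations, all the results that we know require a small source. Besides \cite{BEM}, these are the theorems of Liu \cite{Liu} and of Nina Huaman and Nu\~nez-Ch\'avez \cite{NN}, both for Dirichlet conditions. Semilinear equations with dynamic boundary conditions are treated in \cite{ZYG,SCM}.

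Our method is to prescribe the state inside $\omega\cap\OO$ and to read $v$ from the equation. This is related to the elimination of fictitious controls in \cite{GP}. The state then acts as a control for a single backward equation, but it also enters the coefficients of that equation. If it consists of tall, short pulses, its effect on the coefficients disappears in the limit, while its effect as a source remains. This step is an instance of relaxation by rapidly oscillating controls \cite{Warga}. It is followed by an iteration on shrinking time intervals, in the manner of \cite{LR,LTT}. The counterexamples use the universal bounds of Keller and Osserman \cite{Keller,Osserman}.

\medskip
\noindent\textbf{Structure of the paper.}
Section \ref{S2} fixes the setting. Section \ref{S3} states the results and reduces the problem to a cascade system. Section \ref{S4} deals with well-posedness, and Section \ref{S5} with smooth null controls for a linear equation. The positive results are proved in Section \ref{S6}, and the negative ones in Section \ref{S7}. Section \ref{S8} lists open questions. Global existence and the reduction are proved in \ref{AppA} and \ref{AppB}.

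\section{Preliminaries, notation and assumptions}\label{S2}
\subsection{Preliminaries}
Fix $p\in(d+2,\infty)$. We regard a pair $Y=(y,y_\Gamma)$ as a function on $\overline\Omega$, equipped with the sum of the volume and surface measures. Thus $\int_{\overline\Omega}Y=\int_\Omega y+\int_\Gamma y_\Gamma$, and products and inequalities are understood componentwise. We write $\nabla Y:=(\nabla y,\nabla_\Gamma y_\Gamma)$. For $d=1$ the tangential operators are zero.

Let $\LL^q:=L^q(\Omega)\times L^q(\Gamma)$. The norm of $\LL^2$ is $\|\cdot\|$. Let $\HH^k$ be the space of pairs in $H^k(\Omega)\times H^k(\Gamma)$ with $y_\Gamma=y_{|\Gamma}$. The bracket $\langle\cdot,\cdot\rangle$ denotes the inner product of $\LL^2$ and the duality between $(\HH^1)'$ and $\HH^1$. With $W^{2,1}_p$ the usual parabolic Sobolev space, we set
\begin{align*}
\X&:=\{Y\in W^{2,1}_p(\Omega_T)\times W^{2,1}_p(\Gamma_T):\ y_\Gamma=y_{|\Gamma}\},&\X_0&:=\{Y\in\X:\ Y(0)=0\},\\
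\W&:=L^2(0,T;\HH^1)\cap H^1(0,T;(\HH^1)'),&\Y&:=L^p(0,T;\LL^p).
\end{align*}
A \emph{strong solution} is a solution in $\X$. A \emph{weak solution} lies in $\W$ and satisfies the equations in variational form. For \eqref{state} this means that, for all $Z\in\HH^1$ and almost all $t$,
\begin{multline}\label{weak}
\langle\Psi_t,Z\rangle+\int_\Omega\big(\sigma(\psi)\nabla\psi\cdot\nabla z+a(\psi)z\big)\\
+\int_\Gamma\big(\delta(\psi_\Gamma)\nabla_\Gamma\psi_\Gamma\cdot\nabla_\Gamma z_\Gamma+b(\psi_\Gamma)z_\Gamma\big)=\langle F,Z\rangle+\int_\omega vz.
\end{multline}

We use the following classical facts on scalar equations in $C^2$ domains. See \cite{LSU}, Lemma II.3.3 for (R1), Sections IV.9--10 for (R2), Section III.10 for (R3), and Section III.12 for (R4).
\begin{enumerate}[label=(R\arabic*)]
\item If $y\in W^{2,1}_p$, then $y$ and $\nabla y$ are H\"older continuous up to the boundary, with norms bounded by $C\|y\|_{W^{2,1}_p}$.
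\item Let $\alpha$ be continuous and positive on $\overline{\Omega_T}$, and let $g\in L^p$. The problem $y_t-\alpha\Delta y=g$, $y(0)=0$, with Dirichlet data in $W^{2,1}_p(\Gamma_T)$ vanishing at $t=0$, has a unique solution in $W^{2,1}_p(\Omega_T)$. The global and local $W^{2,1}_p$ estimates hold. Their constants depend on $\alpha$ only through its bounds and its modulus of continuity.
\item Bounded weak solutions of uniformly parabolic equations in divergence form, with bounded measurable coefficients and right-hand side in $L^p$, satisfy local H\"older estimates. These hold up to any part of the lateral boundary on which the Dirichlet data are H\"older continuous.
\item If $\alpha>0$ and $g$ are locally H\"older continuous, a $W^{2,1}_p$ solution of $y_t-\alpha\Delta y=g$ is classical away from the parabolic boundary.
\end{enumerate}
By means of local charts, (R1)--(R3) also apply on $\Gamma$, where there are no boundary data.

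\subsection{Notation}
\begin{itemize}
\item A function $w$ on $\Omega$ that vanishes near $\Gamma$ is identified with the pair $(w,0)$. A function $\phi$ of $t$ alone is identified with $(\phi,\phi)$.
\item $S(r):=\int_0^r\sigma$ and $D(r):=\int_0^r\delta$.
\item For $\Psi\in\X$, we put $|\Psi|_t:=\max_{0\le t'\le t}\|\psi(t')\|_{C^1(\overline\Omega)}$ and $\B\Psi:=(\theta\psi\one_\OO,\theta_\Gamma\psi_\Gamma\one_\Sigma)$.
\item $\varLambda(\Psi)$ is the pair formed by the left-hand sides of the first two equations of \eqref{state}. We put $\mathcal U:=\varLambda(\X_0)\subset\Y$. Thus $v$ is admissible if and only if $F+v\one_\omega\in\mathcal U$.
\item For $\Psi\in\X$, we define
\[
\Ls_\Psi H:=\begin{pmatrix}-h_t-\sigma(\psi)\Delta h+a'(\psi)h\\
-h_{\Gamma,t}-\delta(\psi_\Gamma)\Delta_\Gamma h_\Gamma+\sigma(\psi_\Gamma)\partial_\nu h+b'(\psi_\Gamma)h_\Gamma\end{pmatrix}.
\]
In particular, $\Ls_0$ has constant coefficients.
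\end{itemize}

\subsection{Assumptions}
The first three assumptions hold throughout the paper.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*),series=hyp]
\item\label{A1} $\Omega\subset\R^d$ is a bounded domain of class $C^2$, $d\ge1$, and $d+2<p<\infty$.
\item\label{A2} $\omega\Subset\Omega$ and $\OO\subset\Omega$ are open and nonempty, $\Sigma\subset\Gamma$ is open, $\theta>0$ and $\theta_\Gamma\ge0$.
\item\label{A3} $\sigma,\delta,a,b\in C^2(\R)$, $a(0)=b(0)=0$, and $\sigma,\delta\ge\rho$ for some $\rho>0$.
\end{enumerate}
The next three are used only where stated.
\begin{enumerate}[resume*=hyp]
\item\label{A4} $\omega\cap\OO\ne\varnothing$. We then fix a nonempty open set $\omega_0\Subset\omega\cap\OO$.
\item\label{A5} $\sigma(r)+|a'(r)|=o(|r|)$ as $|r|\to\infty$.
\item\label{A6} There is $M\ge0$ such that $ra(r)\ge-Mr^2$ and $rb(r)\ge-Mr^2$ for all $r\in\R$.
\end{enumerate}

\section{Main results}\label{S3}
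Our main theorem places no restriction on the size of the source.

\begin{theorem}\label{main}
Assume \ref{A1}--\ref{A5}. There is $K>0$, depending only on $\Omega$, $\omega_0$, $T$, $\sigma(0)$, $\delta(0)$, $a'(0)$ and $b'(0)$, such that the following holds whenever
\begin{equation}\label{flat}
e^{K/t}F\in L^p(0,T;\LL^p).
\end{equation}
\begin{enumerate}[label=(\arabic*)]
\item A control $v\in L^p(\omega_T)$ that insensitizes $\J$ exists if and only if an admissible control exists.
\item If \ref{A6} holds, every control is admissible. Hence an insensitizing control exists.
\item Suppose that the zero control is admissible, with state $\overline\Psi$, and let $t_0\in(0,T]$. Then there is an insensitizing control $v$ whose state is $\overline\Psi+w$, where $w\in C^\infty(\overline{\Omega_T})$, and both $v$ and $w$ vanish outside $\omega_0\times(0,t_0)$.
\end{enumerate}
\end{theorem}

For small sources, neither \ref{A5} nor \ref{A6} is needed.

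\begin{theorem}\label{small}
Assume \ref{A1}--\ref{A4}. With the same constant $K$, there are $\varepsilon,C>0$ such that, if $\|e^{K/t}F\|_\Y\le\varepsilon$, then $\J$ is insensitized by a control $v$ with
\[
\|v\|_{L^p(\omega_T)}\le C\|e^{K/t}F\|_{L^2(0,T;\LL^2)}.
\]
\end{theorem}

The next theorem gives two obstructions for large sources. Neither is caused by blow-up.

\begin{theorem}\label{negative}
Assume \ref{A1}--\ref{A3} and $\OO\not\subset\overline\omega$. Suppose that $\sigma(r)=o(|r|)$, that $a'$ and $b'$ are bounded below, and that for some $c>0$ and $q>1$,
\begin{equation}\label{KO}
a(r)\operatorname{sgn}r\ge c|S(r)|^q\quad\text{for large }|r|.
\end{equation}
Suppose also that one of the following holds:
\[
\text{\rm(i)}\ \ \liminf_{|r|\to\infty}\frac{a'(r)}{|r|}>0,\qquad\qquad\text{\rm(ii)}\ \ \overline\omega\cap\overline\OO=\varnothing.
\]
Then there is $f\in C^\infty(\overline{\Omega_T})$, vanishing near $t=0$ and near $\Gamma$, such that for $F=(f,0)$ every $v\in L^p(\omega_T)$ is admissible and none insensitizes $\J$.
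\end{theorem}

\begin{corollary}\label{power}
Assume \ref{A1}--\ref{A4}, $\OO\not\subset\overline\omega$, and that $b'$ is bounded below. Let
\[
\sigma(r)=(1+r^2)^{\gamma/2},\quad0\le\gamma<1,\qquad a(r)=r(1+r^2)^{(m-1)/2},\quad m\ge1.
\]
Then $\J$ can be insensitized for every $F$ satisfying \eqref{flat} if and only if $m<2$.
\end{corollary}
\begin{proof}
We have $a'>0$ and $a'(r)\sim m|r|^{m-1}$. If $m<2$, then \ref{A5} and \ref{A6} hold. If $m\ge2$, then (i) holds, and so does \eqref{KO} with $q=m/(1+\gamma)$.
\end{proof}

\noindent\textbf{Reduction to a cascade system.}
For $\Psi\in\X$, let $H[\Psi]\in\X$ be the solution of
\begin{equation}\label{adjoint}
\Ls_\Psi H=\B\Psi,\qquad H(T)=0,
\end{equation}
which exists by Proposition \ref{linear}. The equation $\varLambda(\Psi)=F+v\one_\omega$ and \eqref{adjoint} form a forward-backward cascade. The following reduction is of a standard type, see \cite{BF,Liu,BEM}. We need it for large states, and prove it in \ref{AppB}.

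\begin{lemma}\label{reformulation}
Let $F\in\Y$ and let $v$ be admissible, with state $\Psi\in\X_0$. For every sufficiently small $\Psi_0\in\LL^\infty$, equation \eqref{weak} has a unique bounded solution $\widetilde\Psi\in\W$ with $\widetilde\Psi(0)=\Psi_0$, and
\begin{equation}\label{expansion}
\J(\widetilde\Psi)=\J(\Psi)+\langle H[\Psi](0),\Psi_0\rangle+O(\|\Psi_0\|_{\LL^\infty}^2).
\end{equation}
In particular, $v$ insensitizes $\J$ if and only if $H[\Psi](0)=0$.
\end{lemma}

Suppose that $\varLambda(\overline\Psi)=F$ with $\overline\Psi\in\X_0$. Let $w\in C^\infty(\overline{\Omega_T})$ vanish outside $\omega_0\times(0,T)$. Then $\overline\Psi+w$ is the state of the admissible control
\begin{equation}\label{readoff}
v=w_t-\Delta\big(S(\overline\psi+w)-S(\overline\psi)\big)+a(\overline\psi+w)-a(\overline\psi)\in L^p(\omega_T).
\end{equation}
It is therefore enough to find such a function $w$ with $H[\overline\Psi+w](0)=0$.

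\medskip
\noindent\textbf{Comments on the assumptions.}
Assumption \ref{A5} does not restrict the surface coefficients $\delta$ and $b$.

Theorem \ref{small} covers the sources in \eqref{BEMcond}, with $C=9K$. Indeed, for $d\le3$ the space $H^1(0,T;\LL^2)\cap L^2(0,T;\HH^2)$ embeds in $L^8(0,T;\LL^8)$, and
\[
\|e^{K/t}F\|_{L^6}\le\|e^{9K/t}F\|_{L^2}^{1/9}\|F\|_{L^8}^{8/9},
\]
so we may take $p=6$. In the setting of \cite{BEM} one has $\sigma\in C^3$ and $\overline\psi\in H^1(0,T;H^2)\cap L^2(0,T;H^4)$. Formula \eqref{readoff} then shows that our control lies in the space $H^1(0,T;L^2(\omega))\cap L^2(0,T;H^2(\omega))$ used there, although we estimate its norm only in $L^p$.

\section{Well-posedness results}\label{S4}
\subsection{Linear systems}
Consider an operator
\begin{equation}\label{P}
\mathbf PY=\begin{pmatrix}y_t-\alpha\Delta y+\beta\cdot\nabla y+cy\\
y_{\Gamma,t}-\alpha_\Gamma\Delta_\Gamma y_\Gamma+\beta_\Gamma\cdot(\nabla y)_{|\Gamma}+c_\Gamma y_\Gamma\end{pmatrix}.
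\end{equation}
Here $\alpha$ and $\alpha_\Gamma$ are continuous and positive on $\overline{\Omega_T}$ and $\overline{\Gamma_T}$, and the other coefficients belong to $L^p$. The field $\beta_\Gamma$ need not be tangential.

\begin{proposition}\label{linear}
The operator $\mathbf P:\X_0\to\Y$ is an isomorphism. If $Y\in\X_0$ and $\mathbf PY=0$ on $(0,t_1)$, then $Y=0$ on $[0,t_1]$.
\end{proposition}
\begin{proof}
Let $\mathbf P_0$ be the operator without lower order terms. Both claims hold for $\mathbf P_0$ by (R2): we solve the surface equation first, and then the Dirichlet problem. Comparing $Y$ with $\mathbf P_0^{-1}(\one_{(0,t)}\mathbf P_0Y)$ and using (R1), we get
\[
|Y|_t\le C\|\mathbf P_0Y\|_{L^p(0,t;\LL^p)}\qquad(Y\in\X_0,\ 0<t\le T).
\]
If $\mathbf PY=0$ on $(0,t_1)$, this gives $|Y|_t^p\le\int_0^tg(t')|Y|_{t'}^p\,dt'$ for $t\le t_1$, with $g\in L^1(0,T)$. By Gronwall's lemma, $Y=0$ on $[0,t_1]$. In particular $\mathbf P$ is injective. By (R1), $\mathbf P-\mathbf P_0$ is compact, so $\mathbf P$ is also surjective.
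\end{proof}

After time reversal, the proposition applies to $\Ls_\Psi$. It shows that $H[\Psi]$ is well defined, and that
\begin{equation}\label{causal}
\Psi_1=\Psi_2\text{ on }[t,T]\quad\Longrightarrow\quad H[\Psi_1]=H[\Psi_2]\text{ on }[t,T].
\end{equation}
By Green's formula, $\langle\Ls_\Psi H,Z\rangle=-\langle H_t,Z\rangle+\mathfrak a_\Psi(H,Z)$ for $Z\in\HH^1$, where
\begin{align*}
\mathfrak a_\Psi(H,Z):={}&\int_\Omega\big(\nabla h\cdot\nabla(\sigma(\psi)z)+a'(\psi)hz\big)\\
&+\int_\Gamma\big(\nabla_\Gamma h_\Gamma\cdot\nabla_\Gamma(\delta(\psi_\Gamma)z_\Gamma)+b'(\psi_\Gamma)h_\Gamma z_\Gamma\big).
\end{align*}
At any time in $[0,t]$, this form satisfies
\begin{align}
\mathfrak a_\Psi(Z,Z)&\ge\tfrac\rho2\|\nabla Z\|^2-C\|Z\|^2,\label{garding}\\
|\mathfrak a_\Psi(H,Z)-\mathfrak a_0(H,Z)|&\le C|\Psi|_t\|H\|_{\HH^1}\|Z\|_{\HH^1},\label{formdiff}
\end{align}
where $C$ depends on $\Psi$ only through an upper bound for $|\Psi|_t$.

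\begin{lemma}\label{comparison}
Let $\Psi,E\in\X$.
\begin{enumerate}[label=(\arabic*)]
\item If $\Ls_\Psi E\le0$ on $(0,t_1)$ and $E(t_1)\le0$, then $E\le0$ on $[0,t_1]$. The same holds for the bulk inequality alone in a ball $B\Subset\Omega$, for a $W^{2,1}_p$ function that is nonpositive on $\partial B$.
\item Let $c,g\in L^\infty(0,T)$ be nonnegative. If $a'(\psi),b'(\psi_\Gamma)\ge-c(t)$, $|\Ls_\Psi E|\le g(t)$ and $E(T)=0$, then $|E|\le e^{\|c\|_{L^1}}\|g\|_{L^1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Test with $E^+$, extended by zero in the case of a ball. Since $\mathfrak a_\Psi(E,E^+)=\mathfrak a_\Psi(E^+,E^+)$, inequality \eqref{garding} gives $-\frac d{dt}\|E^+\|^2\le C\|E^+\|^2$. Hence $E^+=0$.

(2) Let $\phi\ge0$ solve $-\phi'=c\phi+g$, $\phi(T)=0$. Then $\Ls_\Psi\phi\ge g$, and (1) applies to $\pm E-\phi$.
\end{proof}

\subsection{Nonlinear system}
The following proposition is proved in \ref{AppA}.

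\begin{proposition}\label{nonlinear}
\begin{enumerate}[label=(\arabic*)]
\item The set $\mathcal U$ is open in $\Y$ and contains $0$, and $\varLambda:\X_0\to\mathcal U$ is a $C^1$ diffeomorphism. There are $\varepsilon_0,C>0$ such that, for $\Psi\in\X_0$, $G=\varLambda(\Psi)$ and $t\in(0,T]$,
\begin{equation}\label{smalltime}
\|G\|_{L^p(0,t;\LL^p)}\le\varepsilon_0\quad\Longrightarrow\quad|\Psi|_t\le C\|G\|_{L^p(0,t;\LL^p)}.
\end{equation}
\item If \ref{A6} holds, then $\mathcal U=\Y$.
\end{enumerate}
\end{proposition}

\section{Smooth null controls for the linear backward equation}\label{S5}
In this section and the next one we assume \ref{A4}.

\subsection{Null controllability with smooth controls}
We need one known controllability result. Let $\omega'\Subset\Omega$ be open and nonempty, and let $0\le t_1<t_2\le T$. For every $\Xi\in\LL^2$ there is $u\in L^2(\omega'\times(t_1,t_2))$ such that the weak solution of $\Ls_0G=u\one_{\omega'}$, $G(t_2)=\Xi$, satisfies
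\begin{equation}\label{cost}
G(t_1)=0,\qquad\|u\|_{L^2}\le e^{C/(t_2-t_1)}\|\Xi\|.
\end{equation}
The constant $C$ depends only on $\Omega,\omega',T,\sigma(0),\delta(0),a'(0),b'(0)$. This is the dual form of the observability inequality given by the Carleman estimate of \cite[Lemma 3.2]{MMS} for $d\ge2$ and of \cite[Lemma 2]{AJMZ} for $d=1$. For the dependence of that estimate on the length of the time interval, see \cite{ACMO} and \cite[Lemma 3.2]{BCMO}. It is recalled for $C^2$ domains in \cite[Section 5]{BEM}.

We smooth these controls by the cut-off construction of \cite{BGP}. For $s\in(0,T]$, put $I_s:=(2s/3,s)$.

\begin{proposition}\label{smooth}
There are $\kappa>0$, depending only on $\Omega$, $\omega_0$, $T$, $\sigma(0)$, $\delta(0)$, $a'(0)$, $b'(0)$, and constants $C_k$ with the following property. For all $s\in(0,T]$ and $\Xi\in\LL^2$, there is $u=u_{s,\Xi}\in C_c^\infty(\omega_0\times I_s)$ such that the weak solution of
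\begin{equation}\label{G}
\Ls_0G=\theta u\ \text{ on }I_s,\qquad G(s)=\Xi,
\end{equation}
satisfies $G(2s/3)=0$, and
\begin{equation}\label{Ck}
\|u\|_{C^k}+\|G\|_{L^2(I_s;\HH^1)}\le C_ke^{\kappa/s}\|\Xi\|\qquad(k\ge0).
\end{equation}
\end{proposition}
\begin{proof}
Fix a ball $\omega'\Subset\omega_0$ and $\chi\in C_c^\infty(\omega_0)$ with $\chi=1$ near $\overline{\omega'}$. Put $I':=(7s/9,8s/9)$. Let $G^0$ solve $\Ls_0G^0=0$ with $G^0(s)=\Xi$. By \eqref{cost}, there is a control $u^1$, vanishing outside $\omega'\times I'$, such that the solution of $\Ls_0G^1=u^1$, $G^1(s)=\Xi$, vanishes for $t\le7s/9$. By the energy estimate, the norms of $G^0$ and $G^1$ in $L^2(I_s;\HH^1)$ are at most $e^{C/s}\|\Xi\|$.

Choose a smooth function $\eta$ with $\eta=0$ for $t\le7s/9$, $\eta=1$ for $t\ge8s/9$, and $|\eta^{(k)}|\le C_ks^{-k}$. The function $z:=g^1-\eta g^0$ vanishes for $t\notin I'$. Hence $G:=G^1-\chi z$ has the required values at both ends of $I_s$. Since $\chi u^1=u^1$, it solves \eqref{G} with
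\[
\theta u:=-\chi\eta'g^0+\sigma(0)\big(2\nabla\chi\cdot\nabla z+z\Delta\chi\big).
\]
The function $g^0$ solves a homogeneous backward heat equation with constant coefficients in $\Omega\times I_s$. So does $g^1$ in $(\Omega\setminus\overline{\omega'})\times I_s$, a set that contains $\operatorname{supp}\nabla\chi\times I_s$. Interior estimates on parabolic cylinders of radius comparable to $\sqrt s$ show that $u\in C_c^\infty(\omega_0\times I_s)$, and that $\|u\|_{C^k}\le C_ks^{-n_k}e^{C/s}\|\Xi\|$ for some $n_k$. This gives \eqref{Ck} with $\kappa=C+1$.
\end{proof}

\subsection{An estimate for variable coefficients}
When $u_{s,\Xi}$ is used in the equation with variable coefficients, it leaves the following error.

\begin{lemma}\label{step}
There is $C_*>0$ with the following property. Let $s\in(0,T]$ and let $\Psi,\Phi,H\in\X$ with $|\Phi|_s\le1$. Put $\Xi:=H(s)$, and suppose that $\Ls_\Phi H=\B\Psi+\theta u_{s,\Xi}$ on $I_s$. Then
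\[
\|H(2s/3)\|\le C_*\Big(\|\Psi\|_{L^2(0,s;\LL^2)}+|\Phi|_s\,e^{\kappa/s}\|\Xi\|\Big).
\]
\end{lemma}
\begin{proof}
Let $G$ solve \eqref{G}, and put $E:=H-G$. Then $E(s)=0$, $E(2s/3)=H(2s/3)$, and
\[
-\langle E_t,Z\rangle+\mathfrak a_\Phi(E,Z)=\langle\B\Psi,Z\rangle+\mathfrak a_0(G,Z)-\mathfrak a_\Phi(G,Z).
\]
Take $Z=E$. By \eqref{garding}, \eqref{formdiff} and Young's inequality,
\[
-\frac d{dt}\|E\|^2\le C\big(\|E\|^2+\|\Psi\|^2+|\Phi|_s^2\|G\|_{\HH^1}^2\big).
\]
Gronwall's lemma and \eqref{Ck} complete the proof.
\end{proof}

\section{Null controllability of the quasilinear cascade system}\label{S6}
\subsection{A local result}
We first show that $H$ can be brought to zero at $t=0$ if it is very small at some positive time. The state may be large after that time.

\begin{proposition}\label{local}
There are $\mu_0>0$ and constants $C_k'$ with the following property. Let $\Psi\in\X_0$, $s_0\in(0,T]$ and $\mu\in[0,\mu_0]$. Assume that
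\begin{gather}
|\Psi|_t\le\mu_0e^{-3\kappa/t},\qquad2C_*\|\Psi\|_{L^2(0,t;\LL^2)}\le\mu e^{-6\kappa/t}\qquad(0<t\le s_0),\label{loc1}\\
\|H[\Psi](s_0)\|\le\mu e^{-4\kappa/s_0}.\label{loc2}
\end{gather}
Then there is $w\in C^\infty(\overline{\Omega_T})$, vanishing outside $\omega_0\times(0,s_0)$, such that $H[\Psi+w](0)=0$ and $\|w\|_{C^k}\le C_k'\mu$ for all $k$.
\end{proposition}
\begin{proof}
Put $s_j:=(2/3)^js_0$ and $\Phi_0:=\Psi$. Define recursively
\[
\Xi_j:=H[\Phi_j](s_j),\qquad u_j:=u_{s_j,\Xi_j},\qquad\Phi_{j+1}:=\Phi_j+u_j.
\]
We claim that, if $\mu_0$ is small enough,
\begin{equation}\label{induction}
\|\Xi_j\|\le\mu e^{-4\kappa/s_j}\qquad(j\ge0).
\end{equation}
For $j=0$ this is \eqref{loc2}. Suppose that it holds for some $j$. By \eqref{Ck},
\begin{equation}\label{uj}
\|u_j\|_{C^k}\le C_k\mu e^{-3\kappa/s_j}.
\end{equation}
On $[0,s_j]$ we have $\Phi_{j+1}=\Psi+u_j$. Therefore
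\[
|\Phi_{j+1}|_{s_j}\le(1+C_1)\mu_0e^{-3\kappa/s_j}.
\]
Since $\omega_0\subset\OO$, we also have $\B\Phi_{j+1}=\B\Psi+\theta u_j$ on this interval. By \eqref{causal}, $H[\Phi_{j+1}](s_j)=\Xi_j$. We choose $\mu_0$ so that $(1+C_1)\mu_0\le\min\{1,1/(2C_*)\}$. Lemma \ref{step} then gives
\[
\|\Xi_{j+1}\|\le\Big(\frac12+C_*(1+C_1)\mu_0\Big)\mu e^{-6\kappa/s_j}\le\mu e^{-4\kappa/s_{j+1}}.
\]
This proves \eqref{induction}.

By \eqref{uj}, the series $w:=\sum_ju_j$ converges in every $C^k(\overline{\Omega_T})$, and its sum has the stated support and bounds. By \eqref{causal}, $H[\Psi+w](s_j)=\Xi_j\to0$. Since $H[\Psi+w]$ is continuous, it vanishes at $t=0$.
\end{proof}

\subsection{Relaxation by pulses}
The next proposition is the key to large sources, and the only place where \ref{A5} is used. It says that, up to an arbitrarily small error, we can add any smooth source in $\omega_0$ to \eqref{adjoint} without changing the coefficients.

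\begin{proposition}\label{relax}
Assume \ref{A5}. Let $\Psi\in\X_0$ and $u\in C_c^\infty(\omega_0\times(0,T))$, and let $H^*\in\X$ solve
\begin{equation}\label{Hstar}
\Ls_\Psi H^*=\B\Psi+\theta u,\qquad H^*(T)=0.
\end{equation}
Then there are smooth functions $w_n$, with $\operatorname{supp}w_n\subset\operatorname{supp}u$, such that $H[\Psi+w_n]\to H^*$ uniformly on $\overline{\Omega_T}$.
\end{proposition}
\begin{proof}
Choose $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$ and $\int\zeta=1$. Put
\[
\zeta_n(t):=n\sum_{i\in\mathbb Z}\zeta\big(n^2(t-i/n)\big),\qquad R_n(t):=\int_t^T(\zeta_n-1),\qquad w_n:=\zeta_nu.
\]
The function $\zeta_n$ has period $1/n$ and mean value $1$, so $|R_n|\le2/n$. Moreover $\zeta_n\le Cn$, and the support of $\zeta_n$ meets $[0,T]$ in a set of measure at most $(T+1)/n$.

Write $\sigma_n:=\sigma(\psi+w_n)$ and $c_n:=a'(\psi+w_n)$, and put
\[
\gamma_n(t):=\|\sigma_n(t)-\sigma(\psi(t))\|_{L^\infty(\Omega)}+\|c_n(t)-a'(\psi(t))\|_{L^\infty(\Omega)}.
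\]
Since $|\psi+w_n|\le Cn$, assumption \ref{A5} gives $\sup_t\gamma_n(t)=o(n)$. As $\gamma_n$ vanishes outside the support of $\zeta_n$, we conclude that
\begin{equation}\label{gamma}
\|\gamma_n\|_{L^1(0,T)}\longrightarrow0.
\end{equation}

Consider $E_n:=H[\Psi+w_n]-H^*-\theta R_nu$. It satisfies $E_n(T)=0$. The surface component of $\Ls_{\Psi+w_n}E_n$ is zero, because $u$ vanishes near $\Gamma$. In the bulk, the source $\theta(\zeta_n-1)u$ is cancelled by the term containing $R_n'=1-\zeta_n$. The bulk component is therefore
\[
(\sigma_n-\sigma(\psi))\Delta h^*-(c_n-a'(\psi))h^*+\theta R_n\big(u_t+\sigma_n\Delta u-c_nu\big).
\]
This expression vanishes outside $\operatorname{supp}u$. In $\OO_T$, the equation for $h^*$ has H\"older continuous coefficients and right-hand side, by (R1). Hence $\Delta h^*$ is bounded on $\operatorname{supp}u$, by (R4). With $C$ independent of $n$, we obtain
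\[
|\Ls_{\Psi+w_n}E_n|\le C\big(\gamma_n(t)+1/n\big),\qquad c_n\ge-C-\gamma_n(t),\qquad b'(\psi_\Gamma)\ge-C.
\]
By Lemma \ref{comparison}(2) and \eqref{gamma}, $E_n\to0$ uniformly. Since $R_nu\to0$ uniformly, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We take $K:=8\kappa$, and begin with statement (3). Here $C_F$ denotes constants that may depend on $F$, but not on the times $t$ and $s$.

By \eqref{flat}, $\|F\|_{L^p(0,t;\LL^p)}\le C_Fe^{-8\kappa/t}$. Hence \eqref{smalltime} gives, for all small $t$,
\begin{equation}\label{psiflat}
|\overline\Psi|_t+\|\overline\Psi\|_{L^2(0,t;\LL^2)}\le C_Fe^{-8\kappa/t}.
\end{equation}
Let $s\in(0,t_0)$ be small, and put $s_0:=2s/3$ and $\Xi:=H[\overline\Psi](s)$. Then $\|\Xi\|\le C_F$. Let $H^*$ solve \eqref{Hstar} with $\Psi=\overline\Psi$ and $u=u_{s,\Xi}$. Since $u$ vanishes on $[s,T]$, we have $H^*(s)=\Xi$. Lemma \ref{step}, with $\Phi=\Psi=\overline\Psi$, and \eqref{psiflat} give
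\[
\|H^*(s_0)\|\le C_Fe^{-7\kappa/s}=C_Fe^{-\kappa/s}e^{-4\kappa/s_0}.
\]
We now fix $s$ so small that $C_Fe^{-\kappa/s}\le\mu_0/2$, and that $\overline\Psi$ satisfies \eqref{loc1} with $\mu=\mu_0$. The second requirement can be met because of \eqref{psiflat}.

By Proposition \ref{relax}, there is $w^1\in C_c^\infty(\omega_0\times I_s)$ such that
\[
\|H[\overline\Psi+w^1](s_0)\|\le\mu_0e^{-4\kappa/s_0}.
\]
The function $\overline\Psi+w^1$ equals $\overline\Psi$ on $[0,s_0]$. It therefore satisfies \eqref{loc1} and \eqref{loc2} with $\mu=\mu_0$. Proposition \ref{local} provides a smooth function $w^2$, vanishing outside $\omega_0\times(0,s_0)$, with $H[\overline\Psi+w^1+w^2](0)=0$. Put $w:=w^1+w^2$ and define $v$ by \eqref{readoff}. By Lemma \ref{reformulation}, $v$ insensitizes $\J$. This proves (3).

In statement (1), an insensitizing control is admissible by definition. Conversely, let $v_0$ be admissible. Since $\mathcal U$ is open and $p<\infty$, the source
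\[
F_1:=F+v_0\one_{\omega\times(t_1,T)}
\]
belongs to $\mathcal U$ for small $t_1>0$. It also satisfies \eqref{flat}. By (3), there is an insensitizing control $v_1$ for $F_1$. Then $v_0\one_{(t_1,T)}+v_1$ is an insensitizing control for $F$.

Statement (2) follows from (1) and Proposition \ref{nonlinear}(2).\qed

\subsection{Proof of Theorem \ref{small}}
If $\varepsilon$ is small, Proposition \ref{nonlinear}(1) gives $\overline\Psi\in\X_0$ with $\varLambda(\overline\Psi)=F$ and $|\overline\Psi|_t\le C\varepsilon e^{-8\kappa/t}\le1$ for $t\in(0,T]$. Put $N:=\|e^{K/t}F\|_{L^2(0,T;\LL^2)}$, so that $N\le C\varepsilon$. Testing the equation with $\overline\Psi$ and using Gronwall's lemma, we find
\[
\|\overline\Psi\|_{L^2(0,t;\LL^2)}\le C\|F\|_{L^2(0,t;\LL^2)}\le CNe^{-8\kappa/t}.
\]
Since $H[\overline\Psi](T)=0$, Proposition \ref{local} applies for small $\varepsilon$, with $s_0=T$ and $\mu=2C_*CN$. Let $w$ be the function that it provides. The control \eqref{readoff} insensitizes $\J$. As $\varLambda$ is Lipschitz continuous near $0$, we have $\|v\|_{L^p}\le C\|w\|_{C^2}\le CN$.\qed

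\section{Obstructions for large sources}\label{S7}
\subsection{Proof of Theorem \ref{negative}}
The idea is to bound $H$ from below, independently of the control and of $f\ge0$. A large source, switched on early, then forces $h(\cdot,0)$ to be positive at some point.

Choose $M\ge0$ with $a',b'\ge-M$. Then \ref{A6} holds, so every control is admissible. Fix concentric balls $B_j:=B(x_0,jR)$, $j=1,2,3$, with $B_3\Subset\OO\setminus\overline\omega$. For $\varepsilon\in(0,T)$, let $\eta=\eta_\varepsilon$ be smooth and nondecreasing, with $\eta=0$ on $[0,\varepsilon/2]$ and $\eta=1$ on $[\varepsilon,T]$.

In Steps 1--3, $f$ is any smooth nonnegative function, $f_\Gamma=0$, and $v$ is any control. We write $\Psi$ for the state and $H:=H[\Psi]$. By (R1) and (R4), $U:=S(\psi)$ is a classical solution of
\begin{equation}\label{U}
U_t/\sigma(\psi)-\Delta U+a(\psi)=f\quad\text{in }(\Omega\setminus\overline\omega)\times(0,T].
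\end{equation}

\medskip
\noindent\emph{Step 1. Universal interior bounds.}
Let $\mathcal K\subset\Omega\setminus\overline\omega$ be compact, and let $L>0$. We claim that on $\mathcal K\times[0,T]$,
\begin{equation}\label{universal}
\psi>-N(\mathcal K),\qquad\text{and}\qquad\psi<N(\mathcal K,L)\ \text{ if }f\le L(1+\eta').
\end{equation}
The constants do not depend on $f$, $v$ or $\varepsilon$.

Choose $R_1>0$ such that $B(x_1,R_1)\Subset\Omega\setminus\overline\omega$ for all $x_1\in\mathcal K$. In such a ball, put
\[
V(x):=A\big(R_1^2-|x-x_1|^2\big)^{-2/(q-1)}.
\]
Differentiation gives $\Delta V\le CA^{1-q}V^q$. Take $A$ so large that $\Delta V\le\frac c2V^q$, and that \eqref{KO} holds whenever $|S(r)|\ge\min V$.

The function $U$ is bounded and vanishes at $t=0$, while $V$ tends to infinity at the boundary of the ball. If $U>-V$ fails, there is therefore a first time and an interior point at which $U=-V$. There $U_t\le0$ and $-\Delta U\le\Delta V$. Then \eqref{U} gives $f\le\frac c2V^q-cV^q<0$, a contradiction. This proves the lower bound.

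For the upper bound, put $W:=e^{\eta(t)}V$, so that $\Delta W\le\frac c2W^q$. Since $S(r)\ge\rho r$ for $r>0$ and $\sigma(r)=o(r)$, we have $S(r)/\sigma(r)\to\infty$ as $r\to\infty$. Increase $A$, depending on $L$, so that $\frac c2V^q>L$, and $S(r)/\sigma(r)\ge L$ whenever $S(r)\ge\min V$. At a first point where $U=W$, we would have
\[
f\ge\eta'\frac{S(\psi)}{\sigma(\psi)}+\frac c2W^q>L(\eta'+1).
\]
Hence $U<W$, and \eqref{universal} is proved.

\medskip
\noindent\emph{Step 2. A lower bound up to the boundary.}
Choose an open set $\omega_1$ with $\omega\Subset\omega_1\Subset\Omega$ and $\omega_1\cap B_3=\varnothing$. In case (ii) we also require $\omega_1\cap\OO=\varnothing$. By Step 1, there is $N>0$, independent of $f$ and $v$, such that $\psi>-N$ near $\partial\omega_1$. Thus
\[
Z:=(-\Psi-Ne^{Mt})^+\,\one_{\overline\Omega\setminus\omega_1}
\]
is a valid test function in \eqref{weak}. It vanishes in $\omega$ and at $t=0$. Where $z>0$ we have $a(\psi)\le M|\psi|=M(z+Ne^{Mt})$, and likewise for $b$ on $\Gamma$. As $f\ge0$, we obtain $\frac12\frac d{dt}\|Z\|^2\le M\|Z\|^2$. Hence $Z=0$. So there is $N_0>0$, independent of $f$ and $v$, such that
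\begin{equation}\label{N0}
\psi>-N_0\quad\text{on }(\overline\Omega\setminus\omega_1)\times[0,T].
\end{equation}
By \eqref{KO}, we may also assume that $a(-N_0)<0$.

\medskip
\noindent\emph{Step 3. A lower bound for $H$.}
There is $c_0>0$, independent of $f$ and $v$, such that
\[
-\theta\psi\one_\OO\le c_0\big(1+M+a'(\psi)\big),\qquad-\theta_\Gamma\psi_\Gamma\one_\Sigma\le c_0\big(1+M+b'(\psi_\Gamma)\big).
\]
The second inequality follows from \eqref{N0}, and so does the first one in case (ii). In case (i), the first one holds because $|r|/(1+M+a'(r))$ is bounded on $\R$. Consequently $\phi(t):=c_0e^{(1+M)(T-t)}$ satisfies $\Ls_\Psi\phi\ge-\B\Psi$. Lemma \ref{comparison}(1), applied to $-H-\phi$, gives
\begin{equation}\label{N1}
H\ge-N_1,\qquad N_1:=c_0e^{(1+M)T}.
\end{equation}

\medskip
\noindent\emph{Step 4. Choice of the source.}
Put
\[
c_1:=\frac1T+\frac{2d(N_1+1)}{R^2}+M(N_1+2)+1.
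\]
Since $\sigma(r)=o(r)$, there is $P>0$ such that
\begin{equation}\label{Pchoice}
c_1(1+\sigma(r))\le\theta r\qquad(r\ge P).
\end{equation}
Take $\chi\in C_c^\infty(B_2)$ and $\widetilde\chi\in C_c^\infty(B_3)$, with values in $[0,1]$, such that $\chi=1$ on $B_1$ and $\widetilde\chi=1$ on $B_2$. Let $\underline\psi:=-N_0+(P+N_0)\chi\eta$. There is $L>0$, independent of $\varepsilon$, such that
\[
\underline\psi_t-\Delta S(\underline\psi)+a(\underline\psi)\le a(-N_0)+L(\eta+\eta')<L(\eta+\eta').
\]
We define
\[
f:=L\,\widetilde\chi\,(\eta+\eta').
\]
By \eqref{N0}, $\psi>\underline\psi$ on the parabolic boundary of $B_2\times(0,T)$. At a first interior point of contact we would have $\psi_t\le\underline\psi_t$ and $\Delta S(\psi)\ge\Delta S(\underline\psi)$. This would give $f<L(\eta+\eta')$, which is false in $B_2$. Hence $\psi>\underline\psi$ in $B_2\times[0,T]$. Together with \eqref{universal}, this yields $N_2>0$, independent of $\varepsilon$ and $v$, such that
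\begin{equation}\label{box}
-N_0\le\psi\le N_2\ \text{ on }B_1\times[0,T],\qquad\psi\ge P\ \text{ on }B_1\times[\varepsilon,T].
\end{equation}

\medskip
\noindent\emph{Step 5. A barrier for $h$.}
Choose $\lambda\in(0,1]$ and $Q>0$ such that
\[
\lambda|a'(r)|\le1\quad\text{and}\quad c_1(1+\sigma(r))-Q\le\theta r\qquad(-N_0\le r\le N_2).
\]
These constants do not depend on $\varepsilon$ or $v$. We now fix $\varepsilon$ with $Q\varepsilon\le\lambda/2$, which determines $f$. On $B_1\times[0,T]$, put
\[
\underline h(x,t):=\lambda\Big(1-\frac tT\Big)-\frac{N_1+1}{R^2}|x-x_0|^2-Q(\varepsilon-t)^+.
\]
Then $-(N_1+2)\le\underline h\le\lambda$, so $a'(\psi)\underline h\le1+M(N_1+2)$. By \eqref{Pchoice}, \eqref{box} and the choice of $Q$,
\[
-\underline h_t-\sigma(\psi)\Delta\underline h+a'(\psi)\underline h\le c_1(1+\sigma(\psi))-Q\one_{(0,\varepsilon)}\le\theta\psi.
\]
Moreover $\underline h(T)\le0=h(T)$, and $\underline h\le-N_1\le h$ on $\partial B_1$ by \eqref{N1}. Since $B_1\subset\OO$, Lemma \ref{comparison}(1) gives
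\[
h(x_0,0)\ge\underline h(x_0,0)\ge\lambda/2.
\]
This holds for every control $v$. By Lemma \ref{reformulation}, no control insensitizes $\J$.\qed

\subsection{The growth of the diffusivity}
The condition on $\sigma$ in \ref{A5} is also sharp for the localized statement (3) of Theorem \ref{main}.

\begin{remark}\label{sigma}
Let $\sigma(r)\ge c|r|$ with $c>0$, and let $a=b=0$, $\OO=\Omega$, $\Sigma=\Gamma$, $\theta=\theta_\Gamma=1$ and $t_0<T$. For $g\in C_c^\infty(t_0,T)$, the source $F=(g',g')$ has the uncontrolled state $\overline\Psi=(g,g)$. Suppose that $\Psi\in\X_0$ equals $\overline\Psi$ outside $\omega_0\times(0,t_0)$. Then $H[\Psi](t_0)$ is the constant $N:=\int g$. Choose $R$ with $\Omega\subset B(0,R)$, and put
\[
\underline h:=N+\frac{|x|^2-R^2}{2dc}-C(t_0-t).
\]
In the bulk, $-\underline h_t-\sigma(\psi)\Delta\underline h=-C-\sigma(\psi)/c\le\psi$. On $\Gamma\times(0,t_0)$ we have $\psi_\Gamma=0$, so the surface inequality holds for a large constant $C$ independent of $g$ and $\Psi$. By Lemma \ref{comparison}(1), $H[\Psi](0)\ge\underline h(0)>0$ when $N$ is large. Thus statement (3) fails.
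\end{remark}

\section{Conclusion and final comments}\label{S8}
For overlapping regions and sources satisfying \eqref{flat}, blow-up is the only obstacle to insensitization when $\sigma$ and $a'$ are sublinear. For dissipative reactions of quadratic or higher order, a second obstacle can appear. A large state then damps the backward equation at least as strongly as it forces it.

Two questions remain open. First, Remark \ref{sigma} concerns only controls that leave the state unchanged outside $\omega_0\times(0,t_0)$. We do not know whether statements (1) and (2) of Theorem \ref{main} need any growth condition on $\sigma$. Second, we have not estimated the size of the control for large sources. The pulses make it very large, and it would be useful to know the least possible cost.

\appendix
\section{Proof of Proposition \ref{nonlinear}}\label{AppA}
\noindent\textbf{Proof of (1).}
In the bulk, $\varLambda(\Psi)=\psi_t-\sigma(\psi)\Delta\psi-\sigma'(\psi)|\nabla\psi|^2+a(\psi)$, and there is a similar formula on $\Gamma$. By \ref{A3} and (R1), the map $\varLambda:\X_0\to\Y$ is of class $C^1$, and its derivative at any point has the form \eqref{P}. By Proposition \ref{linear}, $\varLambda$ is a local diffeomorphism.

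Using difference quotients of the coefficients, we can also write $\varLambda(\Psi_1)-\varLambda(\Psi_2)=\mathbf P(\Psi_1-\Psi_2)$, with $\mathbf P$ of the form \eqref{P}. So if $\varLambda(\Psi_1)=\varLambda(\Psi_2)$ on $(0,t)$, then $\Psi_1=\Psi_2$ on $[0,t]$. In particular $\varLambda$ is injective.

Since $\varLambda(0)=0$, the inverse $\varLambda^{-1}$ is defined and Lipschitz continuous on a closed ball of some radius $\varepsilon_0$ about $0$. Under the hypothesis of \eqref{smalltime}, $\Psi$ coincides on $[0,t]$ with $\varLambda^{-1}(G\one_{(0,t)})$. Together with (R1), this proves \eqref{smalltime}.

\medskip
\noindent\textbf{A linear $L^\infty$ estimate.}
Let $\alpha,\beta,c$ be bounded measurable coefficients on $\overline\Omega\times(0,T)$, with $\alpha\ge\rho$, $|\beta|\le M$ and $c\ge-M$. Let $Y\in\W$ satisfy
\begin{equation}\label{divform}
\langle Y_t,Z\rangle+\int_{\overline\Omega}\big((\alpha\nabla Y+\beta Y)\cdot\nabla Z+cYZ\big)=\langle G,Z\rangle\qquad(Z\in\HH^1).
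\end{equation}
We claim that
\begin{equation}\label{Linfty}
\|Y\|_{L^\infty(0,T;\LL^\infty)}\le C(\Omega,T,p,\rho,M)\big(\|Y(0)\|_{\LL^\infty}+\|G\|_\Y\big).
\end{equation}
We use De Giorgi's iteration. By homogeneity, assume that $\|Y(0)\|_{\LL^\infty}+\|G\|_\Y\le1$. For $k\ge1$, put $Y_k:=(Y-k)^+$, and let $A_k$ be the measure of $\{Y>k\}$ in $\overline\Omega\times(0,T)$. Test with $Y_k$, and use the inequalities of Young, H\"older and Gronwall. This gives
\[
\sup_t\|Y_k\|^2+\int_0^T\|\nabla Y_k\|^2\le C\big(k^2A_k+A_k^{1-2/p}\big)\le Ck^2A_k^{1-2/p}.
\]
Let $\bar q:=2(d+2)/d$. By the parabolic Sobolev inequality in $\Omega$ and on $\Gamma$, the left-hand side controls the square of the $L^{\bar q}$ norm of $Y_k$. Hence, for $l>k$,
\[
A_l\le C\Big(\frac k{l-k}\Big)^{\bar q}A_k^{1+\vartheta},\qquad1+\vartheta:=\bar q\Big(\frac12-\frac1p\Big).
\]
Here $\vartheta>0$ because $p>d+2$. For the levels $k_j:=k_0(2-2^{-j})$, we get $A_{k_{j+1}}\le C2^{j\bar q}A_{k_j}^{1+\vartheta}$. Thus $A_{k_j}\to0$ if $A_{k_0}$ is below a fixed threshold. Testing \eqref{divform} with $Y$ gives $A_{k_0}\le C/k_0^2$, so this holds for a fixed large $k_0$. Therefore $Y\le2k_0$. The same argument applies to $-Y$, and \eqref{Linfty} follows.

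\medskip
\noindent\textbf{Proof of (2).}
Let $\Psi\in\X_0$ and $G=\varLambda(\Psi)$. We show that $\|\Psi\|_\X\le C$, where all constants depend on $\Psi$ only through an upper bound for $\|G\|_\Y$.

By \ref{A6}, $\Psi$ solves an equation of the form \eqref{divform}, with $\beta=0$ and $c=(a(\psi)/\psi,b(\psi_\Gamma)/\psi_\Gamma)$. Hence $|\Psi|\le C$. Extend $\Psi$ and $G$ by zero for $t<0$. Put
\[
L:=1+\max_{\overline{\Omega_T}}|\nabla\psi|,\qquad\ell:=\min\{\ell_0,L^{-1/2}\}.
\]
Here $\ell_0\in(0,1]$ is fixed so that $\Gamma$ is a graph, with uniform $C^2$ bounds, in each ball of radius $5\ell_0$ centred on $\Gamma$. For $(x_1,t_1)\in\overline{\Omega_T}$, set
\[
u(x,t):=\psi(x_1+\ell x,t_1+\ell^2t),\qquad Q_j:=B(0,j)\times(-j^2,0].
\]
In the rescaled domain and on its boundary,
\begin{align*}
u_t-\nabla\cdot(\sigma(u)\nabla u)&=\widetilde g:=\ell^2\big(g-a(\psi)\big),\\
u_{\Gamma,t}-\nabla_\Gamma\cdot(\delta(u_\Gamma)\nabla_\Gamma u_\Gamma)&=\widetilde g_\Gamma:=\ell^2\big(g_\Gamma-b(\psi_\Gamma)-\sigma(\psi_\Gamma)\partial_\nu\psi\big),
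\end{align*}
where the right-hand sides are evaluated at $(x_1+\ell x,t_1+\ell^2t)$. Since $\ell^{2-(d+2)/p}\le1$ and $\ell^2L\le1$, the $L^p$ norms of $\widetilde g$ and $\widetilde g_\Gamma$ in $Q_5$ are at most $C$.

Suppose first that $x_1\in\Gamma$. We make the following steps, passing each time to a smaller cylinder between $Q_5$ and $Q_2$.
\begin{itemize}
\item By (R3), $u_\Gamma$ is bounded in a H\"older space.
\item The function $D(u_\Gamma)$ solves $(\partial_t-\delta(u_\Gamma)\Delta_\Gamma)D(u_\Gamma)=\delta(u_\Gamma)\widetilde g_\Gamma$. By (R2), it is bounded in $W^{2,1}_p$. By (R1) and the chain rule, so are $u_\Gamma$ and $S(u_\Gamma)$. For $d=1$ this follows directly from $u_{\Gamma,t}=\widetilde g_\Gamma$.
\item By (R3), $u$ is bounded in a H\"older space up to the boundary.
\item The function $S(u)$ solves $(\partial_t-\sigma(u)\Delta)S(u)=\sigma(u)\widetilde g$, with Dirichlet data $S(u_\Gamma)$. By (R2), it is bounded in $W^{2,1}_p$. By (R1) and the chain rule, $u$ is bounded in $W^{2,1}_p$, and $|\nabla u|\le C$, in the part of $Q_2$ that lies in the rescaled domain.
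\end{itemize}
If $\operatorname{dist}(x_1,\Gamma)\ge\ell$, the interior versions of the last two steps give the same bounds in $Q_{1/2}$.

In the original variables, these bounds give $\ell L\le C$. By the definition of $\ell$, it follows that $L\le\max\{C/\ell_0,C^2\}$. Thus $\ell$ is bounded below, and a finite covering yields $\|\Psi\|_\X\le C$.

Now let $\varLambda(\Psi_n)\to G$ in $\Y$, with $\Psi_n\in\X_0$. A subsequence of $(\Psi_n)$ converges weakly in $\X_0$. By (R1), it converges uniformly together with its gradients. The limit $\Psi$ therefore satisfies $\varLambda(\Psi)=G$. So $\mathcal U$ is closed. It is also open and nonempty, and hence $\mathcal U=\Y$.\qed

\section{Proof of Lemma \ref{reformulation}}\label{AppB}
\noindent\textbf{Uniqueness.}
Let $\Psi^1,\Psi^2$ be bounded weak solutions with the same data, and let $Y:=\Psi^1-\Psi^2$. Test the difference of the equations with $\max\{-1,\min\{1,Y/\varepsilon\}\}$. The diffusion terms vanish outside $\{|Y|<\varepsilon\}$. On this set they are at least
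\[
\varepsilon^{-1}\big(\rho|\nabla Y|^2-C\varepsilon|\nabla\Psi^2||\nabla Y|\big)\ge-C\varepsilon|\nabla\Psi^2|^2.
\]
Letting $\varepsilon\to0$, we obtain $\|Y(t)\|_{\LL^1}\le C\int_0^t\|Y\|_{\LL^1}$. Hence $Y=0$.

\medskip
\noindent\textbf{Existence.}
Let $N:=1+\max|\psi|$. Extend $\sigma,\delta,a,b$ from $[-N,N]$ to $\R$ by their values at the endpoints. The new coefficients are bounded and Lipschitz continuous. Freezing them at a function in $L^2(0,T;\LL^2)$ and solving the linear problem defines a continuous map of that space into itself. Its range is bounded in $\W$, and so is relatively compact. By Schauder's theorem, the modified problem has a weak solution $\widetilde\Psi$ with initial value $\Psi_0$.

The difference $Y:=\widetilde\Psi-\Psi$ solves \eqref{divform} with $G=0$. In the bulk the coefficients are
\[
\alpha=\sigma(\widetilde\psi),\qquad\beta=\frac{\sigma(\widetilde\psi)-\sigma(\psi)}y\,\nabla\psi,\qquad c=\frac{a(\widetilde\psi)-a(\psi)}y,
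\]
where the quotients are set to zero if $y=0$. The surface coefficients are analogous. All of them are bounded independently of $\Psi_0$. By \eqref{Linfty},
\begin{equation}\label{Ybound}
\|Y\|_{L^\infty(0,T;\LL^\infty)}\le C\|\Psi_0\|_{\LL^\infty}.
\end{equation}
For small $\Psi_0$ we thus have $|\widetilde\Psi|\le N$, and $\widetilde\Psi$ solves the original problem.

\medskip
\noindent\textbf{Expansion of $\J$.}
For a function $\varphi$ on $\R$, write $[\varphi]:=\varphi(\widetilde\psi)-\varphi(\psi)$. Test the difference of the equations with $H:=H[\Psi]$ and integrate by parts in space. This gives
\[
\langle Y_t,H\rangle=\int_\Omega\big([S]\Delta h-[a]h\big)+\int_\Gamma\big([D]\Delta_\Gamma h_\Gamma-[S]\partial_\nu h-[b]h_\Gamma\big).
\]
By Taylor's formula, $[\varphi]=\varphi'(\psi)y+O(y^2)$ for $\varphi=S,D,a,b$. We add $\langle Y,H_t\rangle$, integrate over $(0,T)$, and use \eqref{adjoint} and \eqref{Ybound}. The result is
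\[
-\langle\Psi_0,H(0)\rangle=-\int_0^T\langle Y,\B\Psi\rangle+O(\|\Psi_0\|_{\LL^\infty}^2).
\]
On the other hand, \eqref{functional} gives
\[
\J(\widetilde\Psi)-\J(\Psi)=\int_0^T\langle Y,\B\Psi\rangle+\frac12\int_0^T\langle Y,\B Y\rangle.
\]
These two identities and \eqref{Ybound} prove \eqref{expansion}. The derivatives in Definition \ref{def} are therefore $\int_\Omega h(0)\widehat\psi_0$ and $\int_\Gamma h_\Gamma(0)\widehat\psi_{0,\Gamma}$. They vanish for all directions if and only if $H(0)=0$.\qed

\end{document}
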